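\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\p}{\mathbf{p}}
\newcommand{\vals}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}{\mathit{ip}}

\begin{document}

\title{Submodularity of Profit over Social Networks by Node Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In profit maximization, a company chooses prices and a set of seed users in a social network, and earns money from the purchases that follow by word of mouth.
Lu and Lakshmanan modeled this by adding user valuations to the Linear Threshold model, and proved that, at fixed prices, the expected profit is submodular in the seed set.
Their proof rests on the equivalence between threshold diffusion and reachability in a random live-edge graph.
We give a short, self-contained proof of the full theorem by induction on the number of nodes.
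At a seed, the required inequality is just monotonicity.
At any other node, it is a nonnegative combination of the same inequalities in the network with that node deleted, by a known identity that we reprove.
No auxiliary diffusion model or sum over paths is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A viral marketing campaign approaches a few users, called \emph{seeds}, and relies on their recommendations to reach the rest of a social network.
Kempe et al.~\cite{kempe03} showed that in the \emph{Linear Threshold} (LT) model, the expected number of users reached is a monotone and submodular function of the seed set.
Here a set function $f$ is \emph{monotone} if enlarging its argument never lowers its value, and \emph{submodular} if
\begin{equation}\label{eqn:submod}
f(A)+f(B)\ \ge\ f(A\cup B)+f(A\cap B)\qquad\text{for all } A,B.
\end{equation}
For $S\subseteq T$ and $x\notin T$, the choice $A=S\cup\{x\}$, $B=T$ gives the familiar, equivalent form $f(S\cup\{x\})-f(S)\ge f(T\cup\{x\})-f(T)$.

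Reaching a user does not guarantee a sale, since she may find the product too expensive.
Lu and Lakshmanan~\cite{lu12} account for this in the \emph{Linear Threshold model with user Valuations} (LT-V), where an influenced user buys, and passes influence on, only if the price is at most her valuation.
Seeding costs money, so the expected profit need not be monotone.
Their main structural result~\cite[Theorem~4]{lu12} is that it is nevertheless submodular, for every vector of prices and every vector of valuations.

In this paper we give a simpler proof of that theorem, with no added assumptions.
Fix $A$ and $B$, and consider Eq.~\eqref{eqn:submod} for the probability that one particular user is influenced.
If she belongs to $A\cup B$, two of the four terms cancel, and the other two are ordered by monotonicity.
If she does not, we delete her from the network and apply induction.
The identity that permits the deletion is due, for the LT model, to Venkatramanan and Kumar~\cite{vk10}.
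Our contribution is the two-case induction that leads directly from this identity to submodularity, which we have not seen in earlier work.

\paragraph{Road-map.}
Earlier proofs are reviewed in Sec.~\ref{sec:bgd}.
The model, the theorem and the entire proof are in Sec.~\ref{sec:model}, which uses no outside result.
Sec.~\ref{sec:discuss} comments on the scope of the argument.

\section{Background and Related Work}\label{sec:bgd}

\paragraph{Live-Edge Graphs.}
Kempe et al.~\cite{kempe03} analyzed the LT model through a second random model, in which each node keeps at most one incoming edge.
They showed that the set reachable from the seeds along the kept edges has the same distribution as the set activated under LT (their Claim~2.6).
This takes an induction over the rounds of the two processes, matching activation probabilities conditioned on the past.
They then checked that reachability is submodular in each fixed graph, and averaged.
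Lu and Lakshmanan~\cite{lu12} added a coloring of the nodes that records who is willing to buy, restricted reachability accordingly, and appealed to the argument of Claim~2.6.
By contrast, our proof stays in the threshold model, and it computes only the probability that a single uniform variable lies below a quantity independent of it.

\paragraph{Recursions and Path Sums.}
The closest work to ours is by Venkatramanan and Kumar~\cite{vk10}.
Their Lemma~3.1 expresses the probability that a node is activated at a given step in terms of the network without that node.
Summed over the steps, it is the LT case of our Eq.~\eqref{eqn:delete}, and our derivation uses the same idea.
To obtain submodularity, they expand the recursion into probabilities of acyclic paths in a Markov chain, decompose the paths according to whether they visit a new seed, and derive a formula for the marginal gain (Secs.~4 and~5 of~\cite{vk10}).
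Step~2 of our proof replaces this whole development: neither the chain nor its paths have to be introduced.
Related formulas have been used to compute influence, by Chen et al.~\cite{cyz10} on acyclic graphs and by Goyal et al.~\cite{simpath} through simple paths.
Deleting a node to remove its feedback on its neighbors is also the basic device of the cavity method; see Shrestha and Moore~\cite{sm14} for threshold models.

\paragraph{General Threshold Models.}
Mossel and Roch~\cite{mr10} proved submodularity for all monotone submodular activation functions.
Like us, they work with the form~\eqref{eqn:submod}, but they establish it by coupling four diffusions that are run in stages.
Recently, Chen~\cite{chen26} extended their theorem to alternating differences of every order, using signed live-edge weights and decision trees.
Either result implies the theorem considered here.
Both are much more general, and their proofs are correspondingly more involved.

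\section{The LT-V Model and Its Submodularity}\label{sec:model}

We recall the model of~\cite{lu12} in Sec.~\ref{sec:modeldef} and prove the theorem in Sec.~\ref{sec:property}.

\subsection{Model and Profit Function}\label{sec:modeldef}

The network is a finite directed graph $G=(V,E)$, possibly with cycles.
The influence of $u_j$ on $u_i$ is a weight $w_{j,i}\ge 0$, which is zero unless $(u_j,u_i)\in E$, and $\sum_j w_{j,i}\le 1$ for every $i$.
Node $u_i$ has a price $p_i\in[0,1]$, a valuation $v_i\in[0,1]$, and a threshold $\theta_i$.
The thresholds are uniform on $[0,1]$, and are independent of one another and of the valuations.
The company pays an acquisition cost $c_a$ per seed.

\paragraph{Diffusion Dynamics.}
Fix the vectors $\p$ of prices and $\vals$ of valuations.
Let $b_i=1$ if $p_i\le v_i$, and $b_i=0$ otherwise.
Once influenced, $u_i$ \emph{adopts} the product and pays $p_i$ exactly when $b_i=1$; we continue to count adopters as influenced.
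Only adopters exert influence, so a set $X$ of influenced nodes puts on $u_i$ the total weight
\[
L_i(X)=\sum_{u_j\in X} b_j\,w_{j,i}\ \in[0,1].
\]
Starting from a seed set $S$, the set $I_t$ of nodes influenced by time $t$ is given by
\begin{equation}\label{eqn:dyn}
I_0=S,\qquad I_{t+1}=I_t\cup\{u_i\in V:\ \theta_i\le L_i(I_t)\}.
\end{equation}
These sets reach a final value $I$ after finitely many steps.
Write $\ip_G(u_i\mid S)=\Pr[u_i\in I]$, where the probability is over the thresholds.
Each $L_i$ is monotone, so for fixed thresholds, enlarging $S$ can only enlarge each successive $I_t$.
Hence $\ip_G(u_i\mid S)$ is monotone in $S$.

The expected profit given the valuations is
\begin{equation}\label{eqn:profit}
\pi_{\vals}(S,\p)=\sum_{u_i\in V}p_i\,b_i\cdot\ip_G(u_i\mid S)\ -\ c_a|S|.
\end{equation}
When the valuations are random, the expected profit is $\pi(S,\p)=\E_{\vals}[\pi_{\vals}(S,\p)]$.

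\subsection{Submodularity in the General Case}\label{sec:property}

\begin{theorem}[Submodularity; Lu and Lakshmanan~\cite{lu12}]\label{thm:submod}
In every instance of the LT-V model, and for all $\p,\vals\in[0,1]^{|V|}$, the function $S\mapsto\pi_{\vals}(S,\p)$ is submodular.
So is $S\mapsto\pi(S,\p)$, whatever the distribution of the valuations.
\end{theorem}

In the proof, $G-u_i$ denotes the instance obtained by deleting $u_i$ and its edges, with all other weights, prices, valuations and thresholds unchanged.
Incoming weights still sum to at most $1$, so this is again an LT-V instance.

\begin{proof}[Proof of Theorem~\ref{thm:submod}]
\emph{Step 1: deleting a node.}
We first show that if $u_i\notin S$, then
\begin{equation}\label{eqn:delete}
\ip_G(u_i\mid S)=\sum_{j\ne i} b_j\,w_{j,i}\cdot\ip_{G-u_i}(u_j\mid S).
\end{equation}
Let $J_t$ be the diffusion from $S$ in $G-u_i$, with final set $J$.
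By Eq.~\eqref{eqn:dyn}, $I_t=J_t$ as long as $u_i\notin I_t$.
Thus, if $u_i$ is first influenced at time $t+1$, then $\theta_i\le L_i(J_t)\le L_i(J)$.
If it is never influenced, then $I=J$ and $\theta_i>L_i(J)$.
So $u_i\in I$ if and only if $\theta_i\le L_i(J)$.
Since $J$ is determined by the other thresholds and $L_i(J)\in[0,1]$, this event has probability $\E[L_i(J)]$, which is the right side of Eq.~\eqref{eqn:delete}.

\smallskip
\emph{Step 2: induction.}
We show by induction on $|V|$ that for all $A,B\subseteq V$ and $u_i\in V$,
\[
D_G(u_i):=\ip_G(u_i\mid A)+\ip_G(u_i\mid B)-\ip_G(u_i\mid A\cup B)-\ip_G(u_i\mid A\cap B)\ \ge\ 0 .
\]
There is nothing to prove when $V=\emptyset$.

Case $(i)$: $u_i\in A\cup B$, say $u_i\in A$.
The first and third probabilities both equal $1$, and the second is at least the fourth by monotonicity.

Case $(ii)$: $u_i\notin A\cup B$.
Eq.~\eqref{eqn:delete} applies to all four seed sets, so the induction hypothesis gives
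\[
D_G(u_i)=\sum_{j\ne i} b_j\,w_{j,i}\cdot D_{G-u_i}(u_j)\ \ge\ 0.
\]

Thus each $\ip_G(u_i\mid\cdot)$ is submodular.
In Eq.~\eqref{eqn:profit}, the coefficients $p_ib_i$ are nonnegative and the term $-c_a|S|$ satisfies Eq.~\eqref{eqn:submod} with equality.
Hence $\pi_{\vals}(\cdot,\p)$ is submodular, and so is its average $\pi(\cdot,\p)$.
\end{proof}

\section{Conclusions and Discussions}\label{sec:discuss}

We have derived the submodularity of expected profit in the LT-V model from two facts: extra seeds never make a user less likely to be influenced, and a user has no effect on the network until she is influenced herself.
Since the valuations are averaged only in the last line, they may be correlated across users.

The proof also accommodates the spontaneous interests proposed as an extension in~\cite[Sec.~6]{lu12}, where a constant $\delta_i\ge0$ is added to $L_i$, provided that $\delta_i+\sum_j w_{j,i}\le 1$.
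Eq.~\eqref{eqn:delete} then gains the term $\delta_i$, which cancels in $D_G(u_i)$.

The argument does depend on the linearity of $L_i$ and the uniformity of the thresholds, which together reduce $\Pr[\theta_i\le L_i(J)]$ to probabilities of single nodes.
It therefore does not reprove the general theorems of~\cite{mr10,chen26}.
Nor does it describe the joint distribution of the influenced nodes, as the live-edge representation does.
Expected profit does not require that information, and leaving it out is what shortens the proof.

\begin{thebibliography}{9}

\bibitem{chen26}
W.~Chen.
\newblock The local-to-global AD-$k$ conjecture is resolved.
\newblock arXiv:2609.16663, 2026.

\bibitem{cyz10}
W.~Chen, Y.~Yuan, and L.~Zhang.
\newblock Scalable influence maximization in social networks under the linear threshold model.
\newblock In {\em ICDM}, 2010.

\bibitem{simpath}
A.~Goyal, W.~Lu, and L.~V.~S. Lakshmanan.
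\newblock SimPath: An efficient algorithm for influence maximization under the linear threshold model.
\newblock In {\em ICDM}, 2011.

\bibitem{kempe03}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
\newblock Maximizing the spread of influence through a social network.
\newblock In {\em KDD}, pages 137--146, 2003.
\newblock Journal version: {\em Theory of Computing}, 11(4):105--147, 2015.

\bibitem{lu12}
W.~Lu and L.~V.~S. Lakshmanan.
\newblock Profit maximization over social networks.
\newblock arXiv:1210.4211, 2012.
\newblock Abbreviated version in {\em ICDM}, 2012.

\bibitem{mr10}
E.~Mossel and S.~Roch.
\newblock Submodularity of influence in social networks: From local to global.
\newblock {\em SIAM J. Comput.}, 39(6):2176--2188, 2010.

\bibitem{sm14}
M.~Shrestha and C.~Moore.
\newblock A message-passing approach for threshold models of behavior in networks.
\newblock arXiv:1312.2070, 2013.

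\bibitem{vk10}
S.~Venkatramanan and A.~Kumar.
\newblock New insights from an analysis of social influence networks under the linear threshold model.
\newblock arXiv:1002.1335, 2010.

\end{thebibliography}

\end{document}
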